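# Limited-angle CT in polynomial time with complete-data edge accuracy, for piecewise constant images without cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex penalties on the image gradient, such as $L_1/L_2$ with a box constraint, perform well in limited-angle computed tomography (CT), but their algorithms are only known to reach critical points. We give an algorithm that provably reaches the image. We consider planar piecewise constant images whose edges are close, at small scales, to lines or to stars of half-lines, with angles and contrasts bounded below. This covers piecewise $C^1$ edges with corners, junctions and crossings, but no cusps. For parallel or fan beam with an arbitrarily small scanning range, and a sufficiently small noise level $\delta$, the algorithm solves $O(\log(1/\delta))$ box-constrained least-squares problems of polynomial size and needs no initial guess. It locates every edge, visible or not, within $O(\delta^{2/3})$. No method has a better rate on this class, even with complete data. A variant attains the complete-data minimax edge rate under Gaussian white noise. The parameters and constants depend on the geometry and the image class, and are obtained by compactness.

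## 1. Introduction

Many imaging systems can view an object from only a narrow range of directions. Breast tomosynthesis and electron tomography are two examples. After linearization, the data take the form $f=Au+\text{noise}$, where $u$ is the attenuation and $A$ integrates over the measured lines. When directions are missing, the singular values of $A$ decay exponentially [6], and the stability estimates for general images are logarithmic [5]. An edge to which no measured line is tangent is called *invisible*, since it leaves no singularity in the data [16].

The usual remedy is to assume that $u$ is piecewise constant. Total variation (TV) is the standard convex way to do so [18]. Better reconstructions have been reported with nonconvex models, including the Potts model [20] and reweighted TV [4, 11]. Wang, Tao, Nagy and Lou [23] obtained particularly good results by minimizing the ratio of the $L_1$ and $L_2$ norms of the gradient under a box constraint. A related family of methods alternates between reconstruction and detection of the support or the edges [2, 8, 24].

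Theory has not kept up with these experiments. The convergence results in [22, 23], and recent ones for other concave penalties [13], end at a critical point and do not relate it to the true image. Recovery theorems for TV assume a source condition [7], or treat rectangular images and low-frequency Fourier data [10]. Other guarantees concern polygons [14], finite-dimensional families [1], or complete data [3]. We know of no polynomial-time method that has been shown to recover invisible edges at a polynomial rate on an infinite-dimensional class of shapes.

We start from two features of the model in [23]. To first order, the ratio charges nothing for changes on the current edges when these have equal contrast, and charges TV elsewhere. It therefore acts as a constraint on the support of the gradient. The box then limits the error on that support. We show that support and box constraints suffice for optimal recovery, provided that the support is refined from coarse to fine scales. For the class of images in Definition 2.1 and for small noise, we obtain three results.

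1. We prove a stability estimate for bounded functions whose gradient lies in a thin band around a network of edges. It holds for every scanning range, and its only loss is the power $3/2$ of the width of the band.
2. We turn this estimate into a globally convergent algorithm, with cost polynomial in $1/\delta$, that locates all edges within $O(\delta^{2/3})$.
3. We show that complete data cannot improve this rate, and we prove the corresponding statements for Gaussian white noise.

Section 2 introduces the scans and the images, and Section 3 describes the algorithm. Section 4 proves convergence, Section 5 gives the lower bounds, and Section 6 lists the remaining questions. The lemmas are proved in the Appendix.

## 2. Preliminaries

Let $\Omega=[-1,1]^2$. We write $B(x,R)$ for an open disc, $S^{+t}=\{x:\operatorname{dist}(x,S)\le t\}$ for the $t$-neighborhood of a set, and $d_H$ for the Hausdorff distance. An *image* is a measurable function $u:\mathbb R^2\to[0,1]$ that vanishes outside $\Omega$. The *edge set* $\Gamma(w)$ of a bounded function $w$ is the support of its distributional gradient, so $w$ is locally constant off $\Gamma(w)$.

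### 2.1. Scanning geometry

Put $\omega_\theta=(\cos\theta,\sin\theta)$, and let $\mathcal Rw(\theta,t)$ be the integral of $w$ over the line $\{x\cdot\omega_\theta=t\}$. A *scan* is an open set $G\subset(0,2\pi)\times(-2,2)$, and $Aw=\mathcal Rw|_G$. We have three scans in mind.

- For parallel beam, $G=I\times(-2,2)$, where $I$ is a nonempty open interval.
- For fan beam, $G$ consists of the lines with $|t|<2$ that meet a nonempty open arc of sources. The arc lies on a circle of radius greater than $2$ about the origin.
- For complete data, $G=(0,2\pi)\times(-2,2)$.

Besides the norm $\|\cdot\|_2$ of $L^2(G)$, we use a weaker one. A *beam* is a set
$$E=\{(\theta,t):\ \theta\in I,\ t-x\cdot\omega_\theta\in J\}\subset G,$$
where $I,J$ are open intervals and $x\in[-2,2]^2$. Define
$$\|g\|_*=\sup_E\,|E|^{-1/2}\Big|\int_E g\Big|.$$
Let $\|g\|_{*,h}$ be the same expression restricted to *grid beams*, for which the coordinates of $x$ and the endpoints of $I$ and $J$ lie in $h\mathbb Z$. There are $O(h^{-6})$ grid beams, and $\|g\|_{*,h}\le\|g\|_*\le\|g\|_2$.

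### 2.2. Piecewise constant images

Fix $\alpha\in(0,\pi/2]$ and $a\in(0,1]$. A *pencil* is a union of one or more lines through a common point, its *center*, any two of which meet at an angle of at least $\alpha$. It has at most $\pi/\alpha$ lines.

A *junction* is a function $g:\mathbb R^2\to[0,1]$ that is constant on each sector of a pencil, and whose values on adjacent sectors are either equal or at least $a$ apart. Constants, straight steps, corners and crossings are examples. The set $\Gamma(g)$ is a union of half-lines starting at the center.

**Definition 2.1.** An image $u$ belongs to $\mathcal U(\alpha,a,\gamma,R_0)$ if, for every disc $B(x,R)$ with $R\le R_0$, there is a junction $g$ such that
$$u=g\quad\text{a.e. in } B(x,R)\setminus\Gamma(g)^{+\gamma R}.$$

This is a flatness condition in the manner of Reifenberg [17]. It implies $\Gamma(u)\cap B(x,R)\subset\Gamma(g)^{+\gamma R}$. The edges need not be differentiable, and the next lemma shows that piecewise smooth edges without cusps qualify.

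**Lemma 2.2.** *Let $u$ be an image whose edge set is a finite union of simple arcs, each $C^1$ and regular up to its endpoints. Suppose that the arcs meet only at endpoints, and leave a common endpoint in pairwise different directions. Then there are $\alpha$ and $a$ such that, for every $\gamma>0$, we have $u\in\mathcal U(\alpha,a,\gamma,R_0)$ for some $R_0>0$.*

### 2.3. $L_1/L_2$ on the gradient

Divide $\Omega$ into $n\times n$ pixels of side $h=2/n$. Pixel images are extended by zero, $(\nabla u)_e$ is the difference across a pixel side $e$, and $\Pi_h$ denotes averaging over pixels. The model of [23] is
$$\min_{0\le u\le1}\ \frac{\|\nabla u\|_1}{\|\nabla u\|_2}+\frac\lambda2\|Au-f\|_2^2. \tag{2.1}$$
If $\nabla u\ne0$ and its nonzero entries have equal magnitude, the derivative of the ratio in a direction $v$ is
$$\frac1{\|\nabla u\|_2}\sum_{e:\,(\nabla u)_e=0}|(\nabla v)_e|.$$
The terms on the support of $\nabla u$ cancel between the numerator and the denominator. We now replace this soft support constraint by a hard one, and control the scale at which the support is chosen.

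## 3. The proposed method

The algorithm maintains an *active set* $T\subset\mathbb R^2$, on which the image may vary.

### 3.1. Support and box constraints

Let $U(T)$ be the set of pixel images $u$ such that $0\le u\le1$ and $(\nabla u)_e=0$ whenever the midpoint of $e$ is not in $T$. The reconstruction step is
$$\text{find } u\in U(T)\ \text{ with }\ \|Au-f\|\le3\delta. \tag{3.1}$$
Throughout, $\|\cdot\|$ denotes either $\|\cdot\|_2$ or $\|\cdot\|_{*,h}$. The first choice gives an inexact least-squares problem. The second is intended for white noise.

We will show that $U(T)$ always contains a point with residual at most $2\delta$. The residual is convex and Lipschitz on $L^2(\Omega)$, and $U(T)$ has diameter at most $2$. Hence the projected subgradient method solves (3.1) in $O(\delta^{-2})$ steps. To project onto $U(T)$, one averages over each group of pixels tied together by the constraints and clips to $[0,1]$. A group tied to the exterior of $\Omega$ is set to zero.

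### 3.2. Edge detection

We look for zero crossings of a second difference, as in [12], and accept them only when they line up along a segment. Fix a smooth radial function $\psi$ of integral one that is positive on $B(0,1)$ and zero elsewhere. Put $\psi_s=s^{-2}\psi(\cdot/s)$ and $L=2\lceil30/\alpha\rceil$.

Given an image $u$, a scale $s$ and a tolerance $\kappa$, let $V=u*\psi_s$. A *candidate* is a pair $(y,\tau)$, where $y\in\kappa^2s\mathbb Z^2\cap[-2,2]^2$ and $\tau$ is a unit vector whose angle lies in $\kappa^2\mathbb Z\cap[0,2\pi)$. With $\nu=\tau^\perp$ and $y_j=y+js\tau$ for the integers $|j|\le L$, set
$$D_j=V(y_j+3s\nu)-V(y_j-3s\nu),\qquad S_j=V(y_j+3s\nu)+V(y_j-3s\nu)-2V(y_j).$$
The candidate is *accepted* if
$$|D_j|\ge a/2\quad\text{and}\quad|S_j|\le12\kappa\qquad\text{for all }|j|\le L. \tag{3.2}$$
Its *prolonged segment* is $\{y+t\tau:|t|\le L^2s\}$. We define $\mathcal D_s(u)$ as the $3\kappa s$-neighborhood of the union of the prolonged segments of all accepted candidates. Prolongation carries straight edges into the corners, so junctions never have to be detected.

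> **Algorithm 3.1** (coarse-to-fine support refinement).
>
> 1. Input: $A$, $f$ and the noise level $\delta$.
> 2. Parameters: $\alpha,a,\kappa,s_0,\Lambda$. Use the grid size $n=\lceil2\Lambda/\delta^2\rceil$.
> 3. Initialize: $k=0$, $T_0=\mathbb R^2$, and $u^{(0)}$ any solution of (3.1) with $T=T_0$.
> 4. While $s_k^{3/2}\ge\Lambda\delta$:
>    - set $T_{k+1}=\mathcal D_{s_k}(u^{(k)})$;
>    - let $u^{(k+1)}$ be any solution of (3.1) with $T=T_{k+1}$;
>    - set $s_{k+1}=s_k/2$ and increase $k$ by one.
> 5. Return $u^\delta=u^{(k)}$ and $T^\delta=T_k$.

We measure cost in arithmetic operations. The required integrals of the data, of projections of single pixels, and of $\psi_s$ over pixels are regarded as given.

## 4. Convergence analysis

Let $u^*$ be the true image and $\Gamma=\Gamma(u^*)$. We use three assumptions.

- **A1:** Every point of $\Omega$ lies on a line of $G$, and no nonzero distribution supported in $\Omega$ has a Radon transform that vanishes on $G$.
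- **A2:** $u^*\in\mathcal U(\alpha,a,\gamma,R_0)$, with $R_0\le1$.
- **A3:** $\|f-Au^*\|\le\delta$.

*Remark 4.1.* A1 holds for parallel and fan beam, however small the range. Its first part is clear. For parallel beam, the second part follows from the Fourier slice theorem, since the Fourier transform of a compactly supported distribution is analytic. For fan beam, suppose that $\mathcal Rw=0$ on $G$. For small $s$, the smooth function $w*\psi_s$ has zero integral over every line through a fixed closed subarc of sources. A smooth function supported in a disc is determined by its integrals over the lines through an arc of sources outside that disc [9], [15, Section II.3]. Thus $w*\psi_s=0$ for all small $s$, and $w=0$.

We measure errors at all scales at once. Fix a real radial Schwartz function $\varphi$ whose Fourier transform equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. With $\varphi_R=R^{-2}\varphi(\cdot/R)$, define the Besov norm
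$$N(w)=\sup_{R>0}R^{3/2}\|w*\varphi_R\|_\infty .$$
It is finite for bounded functions of compact support. The exponent is chosen to match the data. The rescaled function $w_{x,R}(z)=R^{3/2}w(x+Rz)$ satisfies
$$N(w_{x,R})=N(w),\qquad \mathcal Rw_{x,R}(\theta,t)=R^{1/2}\,\mathcal Rw(\theta,x\cdot\omega_\theta+Rt), \tag{4.1}$$
so zooming preserves both $N$ and the $L^2$ norm of the sinogram.

The next two lemmas are elementary. Lemmas 4.4 and 4.5 contain the tomography, and Lemma 4.6 analyzes the detector.

**Lemma 4.2** (local averages). *There is a constant $C$ such that, for all tempered distributions $w$, Schwartz functions $\zeta$, points $x$ and radii $R>0$,*
$$|\langle w,\zeta((\cdot-x)/R)\rangle|\le C\|\zeta\|_{W^{2,1}}R^{1/2}N(w).$$
*In particular, $c_0s^{3/2}\|w*\psi_s\|_\infty\le N(w)$ for some $c_0>0$ and all $s>0$.*

**Lemma 4.3** (discretization). *There is a constant $C_0$ such that, for every image $u$ and every $w$ that vanishes outside $\Omega$ with $|w|\le1$,*
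$$\|A(u-\Pi_hu)\|\le C_0\sqrt h,\qquad \|Aw\|_*\le\|Aw\|+C_0\sqrt h .$$
*If $\Gamma(u)^{+2h}\subset T$, then $\Pi_hu\in U(T)$. Every $v\in U(T)$ has $\Gamma(v)\subset T^{+h}$.*

**Lemma 4.4** (a Liouville theorem). *Let $v$ be a tempered distribution with $N(v)<\infty$. Suppose that its gradient is supported in a pencil, and that its Fourier transform vanishes on a nonempty open cone $\mathcal C=-\mathcal C$. Then $v=0$.*

Call a set $S$ *$(\varepsilon,r,R_1)$-thin* if, for every disc $B(x,R)$ with $R\le R_1$, there is a pencil $P$ such that
$$S\cap B(x,R)\subset P^{+(\varepsilon R+r)}.$$

**Lemma 4.5** (stability on thin sets). *Under A1, there are $\varepsilon_0,C_1>0$, depending only on $G$ and $\alpha$, with the following property. For each $R_1\in(0,1]$ there is $C_2$ such that*
$$N(w)\le C_1r^{3/2}+C_2\|Aw\|_* \tag{4.2}$$
*whenever $r>0$, $w$ vanishes outside $\Omega$, $|w|\le1$, and $\Gamma(w)$ is $(\varepsilon_0,r,R_1)$-thin. Without the hypothesis on $\Gamma(w)$, (4.2) holds with a constant $C_2$ that depends on $r$.*

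**Lemma 4.6** (detection). *There are $\kappa_0,C_3>0$, depending only on $\alpha$ and $a$, with the following property. For all $\kappa\in(0,\kappa_0]$ and $\varepsilon>0$, there is $\gamma=\gamma(\alpha,a,\kappa,\varepsilon)\in(0,1)$ such that, if A2 holds, $s\le\sqrt\gamma R_0$ and $\|(u-u^*)*\psi_s\|_\infty\le\kappa$, then $T=\mathcal D_s(u)$ satisfies:*

*(a) $\Gamma^{+\kappa s}\subset T\subset\Gamma^{+(L^2+5)s}$;*

*(b) $T^{+\kappa s}$ is $(\varepsilon,\,C_3\kappa s,\,R_0/2)$-thin.*

The last two lemmas combine into a contraction. An error $\kappa$ at scale $s$ confines the edges to a band of width $O(\kappa s)$. By (4.2), the next error at that scale is $O(\kappa^{3/2})$ plus noise, which leaves room to halve the scale.

**Theorem 4.7** (global convergence). *Assume A1, and fix $\alpha$ and $a$. There are $\kappa,\gamma\in(0,1)$, depending only on $G,\alpha,a$, such that for every $R_0\in(0,1]$ there are $\Lambda,\delta_0,C>0$ with the following property.*

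*Suppose that A2 and A3 hold with $0<\delta\le\delta_0$, and run Algorithm 3.1 with $s_0=\sqrt\gamma R_0$. Then each set $U(T_k)$ contains a point with residual at most $2\delta$. Whichever solutions of (3.1) are chosen, the output satisfies*
$$\Gamma\subset T^\delta\subset\Gamma^{+C\delta^{2/3}}, \tag{4.3}$$
$$N(u^\delta-u^*)\le C\delta, \tag{4.4}$$
$$|u^\delta(x)-u^*(x)|\le C\delta\operatorname{dist}(x,\Gamma)^{-3/2}\quad\text{for a.e. }x. \tag{4.5}$$
*The algorithm solves $O(\log(1/\delta))$ subproblems, and its cost is polynomial in $1/\delta$.*

Since $\gamma$ does not depend on $R_0$, the theorem applies to every image in Lemma 2.2.

*Proof.* We choose the constants in the following order. Take $\varepsilon_0$ and $C_1$ from Lemma 4.5. Choose $\kappa\le\min(\kappa_0,1/2)$ with
$$C_1C_3^{3/2}\kappa^{1/2}\le c_0/8 ,$$
and take $\gamma$ from Lemma 4.6 with $\varepsilon=\varepsilon_0$. Given $R_0$, take $C_2$ from Lemma 4.5 with $R_1=R_0/2$, and put
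$$\Lambda=\max\{C_0^2,\ 40C_2/(c_0\kappa)\}.$$
Then $h\le\delta^2/\Lambda$, so $C_0\sqrt h\le\delta$. For small $\delta_0$, the loop runs at least once, and $2h\le\kappa s_k$ at every scale that it uses.

Write $w_k=u^{(k)}-u^*$. The box constraint gives $|w_k|\le1$. By A3, (3.1) and Lemma 4.3,
$$\|A\Pi_hu^*-f\|\le2\delta,\qquad\|Aw_k\|_*\le5\delta .$$
We prove by induction that $u^{(k)}$ exists and
$$N(w_k)\le c_0\kappa s_k^{3/2}. \tag{4.6}$$

For $k=0$, we have $\Pi_hu^*\in U(T_0)$. Choose $r$ with $C_1r^{3/2}=c_0\kappa s_0^{3/2}/2$. The last assertion of Lemma 4.5 gives (4.6), after a further decrease of $\delta_0$.

Suppose that (4.6) holds and $s_k^{3/2}\ge\Lambda\delta$. Lemma 4.2 gives $\|w_k*\psi_{s_k}\|_\infty\le\kappa$, so Lemma 4.6 applies. By its part (a), $\Gamma^{+2h}\subset T_{k+1}$. Hence $\Pi_hu^*\in U(T_{k+1})$, and $u^{(k+1)}$ exists. Moreover, $\Gamma(w_{k+1})\subset T_{k+1}^{+h}$, which is thin by part (b). Now (4.2) gives
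$$N(w_{k+1})\le C_1(C_3\kappa s_k)^{3/2}+5C_2\delta\le\tfrac14c_0\kappa s_k^{3/2}\le c_0\kappa s_{k+1}^{3/2}.$$
This completes the induction.

The loop ends with $s_k^{3/2}<\Lambda\delta$. Thus (4.6) gives (4.4), and Lemma 4.6(a) at the scale $s_{k-1}=2s_k$ gives (4.3).

We also have $\Gamma(u^\delta-u^*)\subset\Gamma^{+C'\delta^{2/3}}$ for some $C'$. If $\Gamma$ is empty, then $u^\delta=u^*=0$. Otherwise let $d=\operatorname{dist}(x,\Gamma)$. If $d\ge2C'\delta^{2/3}$, then $u^\delta-u^*$ is constant on $B(x,d/2)$, and Lemma 4.2 with $s=d/2$ gives (4.5). For smaller $d$, (4.5) follows from $|u^\delta-u^*|\le1$.

Finally, there are $O(\log(1/\delta))$ scales. At each of them, the detector examines $O(\delta^{-4/3})$ candidates. The subproblem has $O(\delta^{-4})$ unknowns and is solved in $O(\delta^{-2})$ steps of polynomial cost. ∎

In the white noise model, one observes $\int_Ef=\int_EAu^*+\sigma W(E)$, where $W$ is standard Gaussian white noise on $G$.

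**Corollary 4.8** (white noise). *Assume A1 and A2, with the parameters of Theorem 4.7. Run the algorithm with $\|\cdot\|=\|\cdot\|_{*,h}$ and $\delta=6\sigma\sqrt{\log(1/\sigma)}$. For all sufficiently small $\sigma$, with probability at least $1-\sigma$, the bounds (4.3)–(4.5) hold. In particular,*
$$d_H(T^\delta,\Gamma)\le C\big(\sigma^2\log(1/\sigma)\big)^{1/3}.$$

*Proof.* There are $O(h^{-6})=O(\sigma^{-12})$ grid beams, and each $|E|^{-1/2}W(E)$ is standard normal. A union bound shows that A3 fails with probability $O(\sigma^{-12}\sigma^{18})$. ∎

**Corollary 4.9** (stability on the class). *Assume A1, and take $\gamma,\delta_0,C$ from Theorem 4.7. If $u_1,u_2\in\mathcal U(\alpha,a,\gamma,R_0)$ and $\|A(u_1-u_2)\|_2\le\delta$, where $0<\delta\le\delta_0$, then*
$$N(u_1-u_2)\le2C\delta,\qquad d_H(\Gamma(u_1),\Gamma(u_2))\le C\delta^{2/3}.$$

*Proof.* The data $f=Au_1$ satisfy A3 for both images. Apply (4.3) and (4.4) to each of them, using the same run of the algorithm. ∎

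*Remark 4.10* (critical points of $L_1/L_2$). Any regularizer may be used to select a solution of (3.1). For example, let $u$ be a critical point of (2.1) restricted to $U(T_k)$, with $\|\nabla u\|_2\ge\epsilon$ as assumed in [23]. If there are $m$ pixel sides, the derivative of the ratio in the direction $\Pi_hu^*-u$ is at most $4m/\epsilon$. Criticality and convexity of the data term give
$$\|Au-f\|_2^2\le4\delta^2+\frac{8m}{\lambda\epsilon}.$$
So $u$ solves (3.1) in the $L^2$ norm once $\lambda\ge2m/(\epsilon\delta^2)$. The guarantee comes from the support and box constraints, and we make no claim for the unrestricted model (2.1).

*Remark 4.11* (smoother edges). The bound (4.4) gives more where an edge is smooth. Suppose that, in given local coordinates, $u^*$ equals $b_-$ below and $b_+$ above the graph of $F\in C^\beta$, with $\beta>1$ and $|F'|\le1/2$. By (4.3) and (4.5), we know $F(0)$ within $O(\delta^{2/3})$ and $b_\pm$ within $O(\delta)$. Call the first estimate $y_0$, and put $R=\delta^{2/(2\beta+1)}$.

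Take $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Take an even cutoff $\chi$ equal to one on $[-1,1]$. For small $\delta$,
$$\frac1R\int u^*(z)\,K\Big(\frac{z_1}R\Big)\chi\Big(\frac{z_2-y_0}R\Big)dz=\frac{b_++b_-}2\,R\!\int\!\chi+(b_--b_+)(F(0)-y_0)+O(R^\beta).$$
By Lemma 4.2, replacing $u^*$ with $u^\delta$ costs $O(\delta R^{-1/2})$. Hence $u^\delta$ determines $F(0)$ within $O(\delta^{2\beta/(2\beta+1)})$.

## 5. Comparison with complete data

We now show that the missing directions affect only the constants in (4.3), (4.4) and Corollary 4.8.

**Theorem 5.1** (lower bounds). *Let $G$ be the complete scan, $\gamma\in(0,1)$, $R_0\le1/16$ and $\mathcal U=\mathcal U(\alpha,a,\gamma,R_0)$. There is $c>0$ such that the following hold for sufficiently small $\delta$ and $\sigma$.*

*(a) Every method has worst-case edge error at least $c\delta^{2/3}$ in $d_H$, and worst-case error at least $c\delta$ in $N$, over $u^*\in\mathcal U$ and $\|f-Au^*\|_2\le\delta$.*

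*(b) Under white noise, every estimator of the edge set has, for some $u^*\in\mathcal U$, an error of at least $c(\sigma^2\log(1/\sigma))^{1/3}$ in $d_H$ with probability at least $1/2$.*

*Proof.* Let $u_0$ be the indicator of $[-\frac12,\frac12]^2$. For small $\rho$, choose $M\ge1/(12\rho)$ points $x_i\in[-\frac18,\frac18]$ that are at least $3\rho$ apart. Let $u_i=u_0+\mathbf 1_{\Delta_i}$, where
$$\Delta_i=\{z:\ \tfrac12<z_2\le\tfrac12+\gamma(\rho-|z_1-x_i|)\}.$$

These images belong to $\mathcal U$. In a disc of radius $R\le R_0$ that misses $\Delta_i$, the image $u_i$ agrees with a constant, a step, or the indicator of a quadrant. The same is true of $u_0$ in every such disc. A disc that meets $\Delta_i$ meets only the top edge, which is a $\gamma$-Lipschitz graph. In that disc, $u_i$ agrees with a horizontal step outside the $\gamma R$-neighborhood of its line.

The edge sets of $u_0,\dots,u_M$ are pairwise at least $\gamma\rho$ apart in $d_H$. By (4.1),
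$$\|A\mathbf 1_{\Delta_i}\|_2=c_1\rho^{3/2},\qquad N(\mathbf 1_{\Delta_i})=c_2\rho^{3/2},$$
with positive constants that depend only on $\gamma$.

For (a), choose $\rho$ with $c_1\rho^{3/2}=\delta$. The data $Au_0$ are admissible for both $u_0$ and $u_1$, so any answer is at least half their distance away from one of them.

For (b), the Kullback–Leibler divergence between any two of the $M$ data laws is at most $2c_1^2\rho^3/\sigma^2$. By Fano's inequality [21], every rule for identifying $i$ errs, for some $i$, with probability at least
$$1-\frac{2c_1^2\rho^3/\sigma^2+\log2}{\log M}.$$
This is at least $1/2$ when $\rho^3=c'\sigma^2\log(1/\sigma)$ with $c'$ small. An edge estimate with error below $\gamma\rho/2$ would identify $i$. ∎

## 6. Conclusions and future works

For images in Definition 2.1 with $\gamma$ small, and for small noise, an arbitrarily narrow parallel or fan beam scan yields the same rate of edge recovery as a complete scan. The rate is reached in polynomial time by refining a support constraint on the gradient under a box constraint.

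The result is asymptotic. Our constants come from compactness, we have not estimated their growth as the range shrinks, and we have not tested the algorithm numerically. Effective constants and a data-driven choice of parameters are the most useful next steps.

Cusps need a new idea. Zooming in near a cusp produces two parallel lines, and opposite uniform densities on two parallel lines violate the conclusion of Lemma 4.4. Three-dimensional geometries and Poisson noise also remain to be treated.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.2

The complement of the arcs has finitely many components, so $u$ takes finitely many values. Let $a$ be the smallest gap between them. Let $\alpha$ be the smallest nonzero angle between tangent lines at a common endpoint, or $\pi/2$ if there is none.

At each endpoint $z$, the half-tangents and the adjacent values of $u$ define a junction $g_z$. Since the arcs are $C^1$, we have $u=g_z$ in $B(z,t)$ outside an $o(t)$-neighborhood of $\Gamma(g_z)$.

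The arcs leave their endpoints in different directions. Hence there is $M_0$ such that a disc of small radius $R$, at distance at least $M_0R$ from all endpoints, meets at most one arc. In such a disc, $u$ is constant or agrees with a step outside an $o(R)$-neighborhood of a tangent line. Every other disc lies in some $B(z,(M_0+2)R)$, and there we use $g_z$. These errors are uniform, so they are at most $\gamma R$ for small $R$. ∎

### A.2. Proof of Lemma 4.2

By (4.1), we may take $x=0$ and $R=1$. Write $\zeta=\sum_{j\ge0}\zeta_j$, where $\zeta_0=\zeta*\varphi$ and $\zeta_j=\zeta*(\varphi_{2^{-j}}-\varphi_{2^{1-j}})$ for $j\ge1$. The latter kernels have vanishing moments of orders zero and one, so $\|\zeta_j\|_{L^1}\le C4^{-j}\|\zeta\|_{W^{2,1}}$. Comparing Fourier supports gives $\zeta_j=\zeta_j*\varphi_{2^{-j-1}}$. Therefore
$$|\langle w,\zeta\rangle|\le\sum_j\|\zeta_j\|_{L^1}\,2^{3(j+1)/2}N(w)\le C\|\zeta\|_{W^{2,1}}N(w).$$
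The last assertion is the case $\zeta=\psi$. ∎

### A.3. Proof of Lemma 4.3

The function $v=u-\Pi_hu$ is bounded by one and has mean zero on each pixel. Poincaré's inequality and duality give $\int|\hat v|^2|\xi|^{-2}d\xi\le Ch^2$. By the Fourier slice theorem and the Cauchy–Schwarz inequality,
$$\|Av\|^2\le\|Av\|_2^2\le C\int|\hat v|^2|\xi|^{-1}d\xi\le Ch .$$

The second bound is immediate for the $L^2$ norm. For the other norm, take a beam $E$. Move its point $x$ to a nearby grid point, and shrink $I$ and $J$ by $O(h)$. This gives a grid beam $E'\subset E$, possibly empty, with $|E\setminus E'|\le Ch$. Since $|Aw|\le3$,
$$\Big|\int_EAw\Big|\le|E|^{1/2}\|Aw\|_{*,h}+3\min(|E|,Ch)\le|E|^{1/2}\big(\|Aw\|_{*,h}+3\sqrt{Ch}\big).$$

If the midpoint of a side is farther than $2h$ from $\Gamma(u)$, then $u$ is constant on the union of the two adjacent pixels. This proves $\Pi_hu\in U(T)$. The last assertion holds because the edge set of a pixel image is the union of the sides across which it jumps. ∎

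### A.4. Proof of Lemma 4.4

The distribution $v$ equals a constant $b$ on each sector of the pencil. A sector contains discs of every radius $R$, so Lemma 4.2 gives $|b|R^2\le CR^{1/2}$ for all $R$. Hence $b=0$, and $v$ is supported in the pencil.

Choose a direction in $\mathcal C$ that is not normal to any line of the pencil. Take it as the first coordinate axis, and take the center as the origin. Then
$$\operatorname{supp}v\subset\{|z_2|\le c|z_1|\}$$
for some $c>0$. Fix $\vartheta\in C_c^\infty(\mathbb R)$ equal to one near $[-c,c]$, and put $\Theta(z)=\vartheta\big(z_2/\sqrt{1+z_1^2}\big)$. This function has bounded derivatives and equals one near $\operatorname{supp}v$. For each integer $k\ge0$, define a tempered distribution $m_k$ on $\mathbb R$ by
$$\langle m_k,\chi\rangle=\langle v,\ \chi(z_1)\,z_2^k\,\Theta(z)\rangle .$$

*Each $m_k$ is a polynomial.* Suppose that $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, and take a function $q$ with $q(0)=1$ and $\hat q\in C_c^\infty(\mathbb R)$. For small $t>0$, the Fourier transform of $\zeta_t(z)=\chi(z_1)z_2^kq(tz_2)$ is supported in $\mathcal C$. Thus $\langle v,\Theta\zeta_t\rangle=\langle v,\zeta_t\rangle=0$. As $t\to0$, the functions $\Theta\zeta_t$ converge to $\chi(z_1)z_2^k\Theta$ in the Schwartz space, so $\langle m_k,\chi\rangle=0$. Hence $\hat m_k$ is supported at the origin, and $m_k$ is a polynomial.

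*Each $m_k$ is zero.* Let $\chi\in C_c^\infty(-1,1)$ and $\zeta(z)=\chi(z_1)z_2^k\vartheta(z_2)$. The functions $\chi(z_1/R)z_2^k\Theta(z)$ and $R^k\zeta(z/R)$ agree near $\operatorname{supp}v$. By Lemma 4.2,
$$|\langle m_k,\chi(\cdot/R)\rangle|\le CR^{k+1/2}\qquad\text{for all }R>0 .$$
The pairing on the left is a polynomial in $R$. Letting $R\to0$ shows that it has no terms of degree at most $k$. Letting $R\to\infty$ shows that it has none of higher degree. Thus $m_k=0$.

For a fixed $\chi\in C_c^\infty(\mathbb R)$, the distribution $q\mapsto\langle v,\chi(z_1)q(z_2)\rangle$ has compact support and vanishing moments, so it is zero. Therefore $v=0$. ∎

### A.5. Proof of Lemma 4.5

We treat fine and coarse scales separately. The first argument follows the method of scaling and compactness in Simon [19]. In both auxiliary lemmas we assume A1, and $w$ is any bounded function that vanishes outside $\Omega$.

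**Lemma A.1** (fine scales). *There is $\eta\in(0,1)$, depending only on $G$ and $\alpha$, such that the following holds. If $R\le\eta$ and $\Gamma(w)\cap B(x,R/\eta)\subset P^{+\eta R}$ for some pencil $P$, then*
$$R^{3/2}|w*\varphi_R(x)|\le\tfrac12N(w)+\eta^{-1}\|Aw\|_* .$$

*Proof.* Otherwise there are counterexamples $w_i,x_i,R_i$ with $\eta=1/i$ for all integers $i\ge2$. Normalize them so that $N(w_i)=1$, and put $v_i=(w_i)_{x_i,R_i}$. Then
$$N(v_i)=1,\qquad|\langle v_i,\varphi\rangle|>\tfrac12,\qquad\|Aw_i\|_*\le1/i .$$
By Lemma 4.2, the sequence $v_i$ is bounded in the dual of $W^{2,1}$. A subsequence converges weakly-$*$ to some $v\ne0$ with $N(v)\le1$. Since $v\ne0$, the ratio $\operatorname{dist}(x_i,\Omega)/R_i$ does not tend to infinity. As $R_i\to0$, we may assume that $x_i\to x_\infty\in\Omega$. We check that $v$ satisfies the hypotheses of Lemma 4.4, which is a contradiction.

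*Support.* There are pencils $P_i$ with $\Gamma(v_i)\cap B(0,i)\subset P_i^{+1/i}$. Pass to a subsequence along which the number of lines is constant, and each line either converges or leaves every compact set. If two lines converge, then so do the centers, because the angle between the lines is at least $\alpha$. The limit lines, if there are any, therefore form a pencil. The gradient of $v$ vanishes off these lines.

*Fourier transform.* By A1 and the openness of $G$, there are an open interval $I$ with $|I|<\pi$ and a number $t_0>0$ such that
$$\{(\theta,t):\theta\in I,\ |t-x_i\cdot\omega_\theta|<t_0\}\subset G$$
for large $i$. Fix $\theta_0\in I$, and set $F_i(\theta,t)=\int_{\theta_0}^\theta\int_0^t\mathcal Rv_i$. By (4.1) and the definition of $\|\cdot\|_*$,
$$|F_i(\theta,t)|\le(|I|\,|t|)^{1/2}/i\qquad\text{for }\theta\in I,\ |t|<t_0/R_i. \tag{A.1}$$

Let $\mathcal C=\{\mu\omega_\theta:\mu\ne0,\ \theta\in I\}$, and suppose that $\hat\zeta\in C_c^\infty(\mathcal C)$. Fourier inversion gives
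$$\zeta(z)=\int_Ip(\theta,z\cdot\omega_\theta)\,d\theta,\qquad p(\theta,t)=\frac1{4\pi^2}\int_{\mathbb R}\hat\zeta(\mu\omega_\theta)\,|\mu|\,e^{\mathrm i\mu t}d\mu .$$
The function $p$ is Schwartz, and its support in $\theta$ is a compact subset of $I$. Take $\chi\in C_c^\infty(-1,1)$ equal to one near $0$, and split $p=p_i+q_i$ with $p_i=p\,\chi(R_it/t_0)$.

By (A.1), the contribution of $p_i$ to $\langle v_i,\zeta\rangle$ is
$$\iint\mathcal Rv_i\;p_i=\iint F_i\,\partial_\theta\partial_tp_i=O(1/i).$$
The function $z\mapsto\int_Iq_i(\theta,z\cdot\omega_\theta)\,d\theta$ and its derivatives of order at most two are uniformly $O(R_i^3)$, because $q_i$ is supported where $|t|$ is at least a constant multiple of $1/R_i$. The support of $v_i$ has diameter $O(1/R_i)$. After a cutoff near that support, this function has $W^{2,1}$ norm $O(R_i)$. By Lemma 4.2, its contribution also tends to zero.

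Thus $\langle v,\zeta\rangle=0$, and $\hat v$ vanishes on $\mathcal C$. ∎

**Lemma A.2** (coarse scales). *For every $R_2>0$ there is $C(R_2)$ such that, for all $R\ge R_2$ and all $x$,*
$$R^{3/2}|w*\varphi_R(x)|\le\tfrac12N(w)+C(R_2)\|Aw\|_* .$$

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to one near $\Omega$. If the claim fails, there are $w_i$, $x_i$ and $R_i\ge R_2$ with
$$N(w_i)=1,\qquad\|Aw_i\|_*\to0,\qquad|\langle w_i,\zeta_i\rangle|>\tfrac12,$$
where $\zeta_i=\chi\,R_i^{-1/2}\varphi((\cdot-x_i)/R_i)$. The $\zeta_i$ have a common compact support and are bounded in $C^3$, so a subsequence converges in $W^{2,1}$. By Lemma 4.2, a further subsequence of $w_i$ converges weakly-$*$ in the dual of $W^{2,1}$. Its limit $w$ is nonzero and supported in $\Omega$.

The integrals of $\mathcal Rw_i$ over rectangles contained in $G$ tend to zero uniformly, since these are beams with $x=0$. A partition of unity and the integration by parts used above show that $\mathcal Rw_i\to0$ as distributions on $G$. Hence $\mathcal Rw=0$ on $G$, contrary to A1. ∎

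We can now prove Lemma 4.5. Put $\varepsilon_0=\eta^2/2$ and $C_1=2\|\varphi\|_{L^1}(2/\eta)^{3/2}$. We bound $R^{3/2}|w*\varphi_R(x)|$ in three ranges.

- If $R\le2r/\eta$, then $|w|\le1$ gives the bound $C_1r^{3/2}/2$.
- If $2r/\eta\le R\le\eta R_1$, thinness in $B(x,R/\eta)$ places the part of $\Gamma(w)$ in this disc within $\eta R/2+r\le\eta R$ of a pencil. So Lemma A.1 applies.
- If $R\ge\eta R_1$, we use Lemma A.2 with $R_2=\eta R_1$.

Taking the supremum and absorbing the finite term $N(w)/2$ gives (4.2). For the last assertion, use the first bound together with Lemma A.2 for $R_2=2r/\eta$. ∎

### A.6. Proof of Lemma 4.6

Let $\Psi(p)=\int_{z_1<p}\psi$. Then $\Psi=0$ on $(-\infty,-1]$, $\Psi=1$ on $[1,\infty)$, and $\Psi(0)=1/2$. There is $c_\psi>0$ such that $|2\Psi(p)-1|\ge c_\psi|p|$ for $|p|\le1$. Our choice of $L$ gives
$$L\ge32,\qquad\tfrac L2\sin\tfrac\alpha2>5,\qquad L^2\sin\alpha>L+5 .$$
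We take $\kappa_0$ small in terms of $\alpha$ and $a$. We then take $\gamma$ so small that $\sqrt\gamma\le\kappa$ and $\gamma^{-1/2}\ge8(L^2+10)$, and decrease it twice more below.

In Steps 1–3 we measure lengths in units of $s$. Put $\rho=\gamma^{-1/2}$. Since $\rho s\le R_0$, for every $x$ there is a junction $g$, with pencil $P$, that agrees with $u^*$ in $B(x,\rho)\setminus\Gamma(g)^{+\sqrt\gamma}$. The exceptional set lies in at most $\pi/\alpha$ strips of width $2\sqrt\gamma$. For small $\gamma$, it follows that
$$|V-g*\psi|\le2\kappa\quad\text{on }B(x,\rho-1). \tag{A.2}$$

*Step 1: the active set covers the edges.* Let $x\in\Gamma$. Then $x$ is within $\kappa$ of a point $x'$ on a half-line of $\Gamma(g)$. Let $\tau_0$ be the direction of this half-line away from the center, and put $y^\circ=x'+L^2\tau_0$. Every other line of $P$ is farther than $L+5$ from $y^\circ$. In $B(y^\circ,L+5)$, the function $g$ is therefore a straight step with a jump of at least $a$.

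For the pair $(y^\circ,\tau_0)$, the differences of $g*\psi$ satisfy $|D_j|\ge a$ and $S_j=0$. There is a candidate $(y,\tau)$ with $|y-y^\circ|\le\kappa^2$ and $|\tau-\tau_0|\le\kappa^2$. Its center is admissible because, in the original units, it is within $1/8$ of $x\in\Omega$. Passing to this candidate moves each sample point by at most $(L+4)\kappa^2$. For small $\kappa_0$, this changes $g*\psi$ by at most $\kappa$.

By (A.2), the differences of $V$ satisfy $|D_j|\ge a-6\kappa\ge a/2$ and $|S_j|\le12\kappa$, so the candidate is accepted. The point $y-L^2\tau$ of its prolonged segment is within $(L^2+1)\kappa^2\le\kappa$ of $x'$, and hence within $2\kappa$ of $x$. This proves $\Gamma^{+\kappa}\subset T$.

*Step 2: the active set stays near the edges.* For an accepted candidate, the difference $D_0$ of $u^**\psi$ has magnitude at least $a/2-2\kappa>0$. Thus $u^*$ is not constant on $B(y,4)$, and this disc meets $\Gamma$. Hence $T\subset\Gamma^{+(L^2+5)}$, which completes (a).

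*Step 3: accepted segments follow the pencil.* Let $x$ be arbitrary, and let $(y,\tau)$ be accepted with $y\in B(x,\rho/2)$. By (3.2) and (A.2), the differences $D_j'$ and $S_j'$ of $g*\psi$ satisfy
$$|D_j'|\ge a/4,\qquad|S_j'|\le20\kappa<a/4. \tag{A.3}$$
In particular, each $y_j$ is within $4$ of a line of $P$.

In at least one of the blocks $L/2\le j\le L$ and $-L\le j\le-L/2$, all points $y_j$ are at least $L/2$ away from the center of $P$. Consider such a block. Since $\frac L2\sin\frac\alpha2>5$, each of its points is within $5$ of at most one line of $P$. Consecutive points are one unit apart, so they all select the same line $\ell$. In each disc $B(y_j,5)$, the function $g$ is a step across $\ell$.

Let $\nu_0$ be a unit normal to $\ell$, oriented so that $c=\nu\cdot\nu_0\ge0$. Let $p(t)$ be the signed distance from $y+t\tau$ to $\ell$. This function is affine, and $|p|\le4$ on the block. Hence $|\tau\cdot\nu_0|\le16/L\le1/2$, which gives $3c\ge2$. Writing $p=p(j)$, and $b$ for the jump of the step, we have
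$$D_j'=b\,[\Psi(p+3c)-\Psi(p-3c)],\qquad S_j'=b\,[\Psi(p+3c)+\Psi(p-3c)-2\Psi(p)].$$

If $|p|\ge1$, then $|S_j'|=|D_j'|$, contrary to (A.3). Thus $|p|<1$, and so $D_j'=b$ and $S_j'=b(1-2\Psi(p))$. By (A.3),
$$|p(j)|\le\frac{80\kappa}{a\,c_\psi}$$
throughout the block. Since $p$ is affine, $|p(t)|\le C_4\kappa$ for $|t|\le L^2$, where $C_4$ depends only on $\alpha$ and $a$. The prolonged segment therefore lies in $P^{+C_4\kappa}$.

*Step 4: thinness.* We return to the original units, and consider a disc $B(x,R)$ with $R\le R_0/2$.

Suppose first that $R\le\rho s/4$. A point of $T^{+\kappa s}\cap B(x,R)$ is within $4\kappa s$ of the prolonged segment of an accepted candidate whose center lies in $B(x,\rho s/2)$. By Step 3, it lies in $P^{+C_3\kappa s}$, where $C_3=C_4+4$.

Suppose next that $R>\rho s/4$. By (a), a point of $T^{+\kappa s}\cap B(x,R)$ is within
$$(L^2+6)s\le4(L^2+6)\sqrt\gamma\,R<R$$
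of $\Gamma\cap B(x,2R)$. By A2, the latter set is within $2\gamma R$ of a pencil. Choosing $\gamma$ so that $2\gamma+4(L^2+6)\sqrt\gamma\le\varepsilon$ proves (b). ∎
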